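\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{rema}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\title{Note on the number of negative eigenvalues \\ of the Gromov-Wasserstein objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how close to convex a Gromov-Wasserstein program can be, as measured by the number of negative eigenvalues of its objective on the set of couplings. For two $n$-point metric spaces, the least possible number is $\Theta(n)$ for the exponent $p=1$, but $(\log n)^{2-o(1)}$ for every $1<p\le 2$. When the size of one space is fixed, the least number is $\Theta(\log n)$ for $p<3$ and stays bounded for $p\ge3$. Finally, linearly many negative eigenvalues can always be produced by rescaling one of the spaces if and only if $p$ is not an even integer.
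\end{abstract}

The Gromov-Wasserstein (GW) distance \cite{Memoli} compares two metric-measure spaces by searching for the coupling that distorts pairwise distances the least. It is a standard tool for matching shapes, graphs and datasets that have no common ambient space \cite{Peyre}. For finite spaces $(X,d)$ and $(Y,h)$, the search is a quadratic program whose matrix $\Gamma_p$ has entries $|d(x,x')-h(y,y')|^p$. Proofs of its NP-hardness have appeared recently \cite{Breitung, Soh}.

Kravtsova \cite{Kravtsova} proved that $\Gamma_p$ has a negative eigenvalue for every input. She also counted the negative eigenvalues in two experiments with $p=1$, and observed roughly linear growth in the number of points. This count is a common measure of non-convexity. For instance, quadratic programs with a bounded count can be approximated in polynomial time \cite{Vavasis}, although one negative eigenvalue already makes exact minimization NP-hard \cite{Pardalos}. The gap between the theorem and the experiments of \cite{Kravtsova} suggests a question: \textit{how many negative eigenvalues must a GW program of a given size have?}

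The answer depends sharply on $p$. Let $N_p(m,n)$ be the least number of negative eigenvalues, counted along the directions that preserve the marginals, over all metric spaces with $m$ and $n$ points. We prove the following.
\begin{itemize}
\item For $p=1$, linear growth is forced: $n-1\le N_1(n,n)\le 2n-1$.
\item It is no longer forced once $p$ exceeds $1$. For $1<p\le2$ and $m\le n$,
$$c_p\,\frac{\log m\,\log n}{\log\log 2m}\ \le\ N_p(m,n)\ \le\ C_p\log m\,\log n ,$$
and for $p=2$ the denominator can be removed.
\item For fixed $m$, which is the setting of the experiments, $N_p(m,n)$ has order $\log n$ if $1\le p<3$, and is at most $m-1$ if $p\ge3$. In particular, arbitrarily large GW programs with a single negative eigenvalue exist exactly when $p\ge3$.
\item Unless $p$ is an even integer, every pair of spaces has at least $(\min(m,n)-1)/\lceil p\rceil$ negative eigenvalues after a suitable change of the unit of length in one space. For even $p$ this fails.
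\end{itemize}

We are not aware of an earlier lower bound that grows with the size and holds for all inputs. Work on the signs of the GW eigenvalues has concentrated on the opposite extreme, where the objective is concave \cite{Maron, Vayer}. It uses a tensor product formula that is available for $p=2$ but not for other exponents.

The closest results concern a single distance matrix. Without the triangle inequality, a symmetric matrix of any size with zero diagonal and positive off-diagonal entries can have just two non-positive eigenvalues \cite{Charles}. For a metric of negative type, the theorem of Danzer and Gr\"unbaum \cite{Danzer} gives at least $\log_2 n$ negative eigenvalues. For general metrics, Gomi \cite{Gomi} obtains this bound for the rank, and classifies the inertia on vectors of sum zero for $n\le9$. Kroshnin, Ma and Stepanov \cite{Kroshnin} show that the number of negative eigenvalues of squared distance matrices is unbounded in every infinite space whose non-zero distances are bounded above and below. A special case of our lower bound is that the distance matrix of \textit{every} $n$-point metric space has at least $c\log n$ negative eigenvalues.

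We proceed as follows. Definition \ref{def:index} introduces the counts, Remark \ref{rem:facts} collects the facts we use, and Example \ref{ex:simplex} treats the first experiment of \cite{Kravtsova}. Theorem \ref{thm:one} deals with $p=1$. Theorems \ref{thm:upper} and \ref{thm:lower} (main results) give the upper and lower bounds for larger $p$. Theorem \ref{thm:three} establishes the threshold $p=3$, and Theorem \ref{thm:units} concerns rescaling. Remark \ref{rem:open} states what is left open, and Example \ref{ex:curves} treats the second experiment.

\begin{defi}[\textbf{Negative eigenvalue counts of a GW program}]\label{def:index}
Let $(X,d)$ and $(Y,h)$ be metric spaces with $m\ge2$ and $n\ge2$ points, and let $p\in[1,\infty)$. On $\R^{X\times Y}=\R^X\otimes\R^Y$ consider the form
$$Q(w,\tilde w)=w^\top\Gamma_p\tilde w=\sum_{x,x',y,y'}|d(x,x')-h(y,y')|^p\,w_{xy}\tilde w_{x'y'},$$
and write $Q(w)=Q(w,w)$. The GW program minimizes $Q(\mu)$ over the couplings $\mu$ of two fully supported probability measures on $X$ and $Y$. Let $\R^X_0$ denote the vectors in $\R^X$ with sum zero. Whatever the measures are, the differences of couplings span $\T=\R_0^X\otimes\R_0^Y$.

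The \textit{index} of a quadratic form is its number of negative eigenvalues. We write
\begin{itemize}
\item $\nu_p(X,Y)$ for the index of $Q$ on $\T$;
\item $\bar\nu_p(X,Y)$ for the index of the whole matrix $\Gamma_p$, which is the count used in \cite{Kravtsova};
\item $N_p(m,n)$ and $\bar N_p(m,n)$ for their minima over all $X,Y$ of sizes $m,n$.
\end{itemize}
\end{defi}

The distance matrices are denoted by $D$ and $H$, the all-ones matrix by $J$, and the space $(X,td)$ by $tX$. Expressions such as $H^{(q)}$ (the $q$th power), $|H-\delta|$ and $\min(H,\delta)$ are entrywise. A \textit{dipole} is a vector $e_x-e_{x'}$ with $x\ne x'$, and its \textit{length} is $d(x,x')$. Positive constants $c_p,C_p$ depend only on $p$.

\begin{rema}\label{rem:facts}
We will use the following facts.
\begin{enumerate}
\item The index is the largest dimension of a subspace on which the form is negative definite, and the least codimension of a subspace on which it is non-negative. Hence $\nu_p\le\bar\nu_p$, and neither count increases when points are deleted. Both are unchanged if $X$ and $Y$ are exchanged or rescaled by a common factor.

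\item If $u\in\R^X_0$ is a dipole of length $\delta$ and $v\in\R^Y$, then
\begin{equation}\label{eq:dipole}
Q(u\otimes v)=2\,v^\top\big(H^{(p)}-|H-\delta|^{(p)}\big)v .
\end{equation}
If $v$ is a dipole of length $\eta$, this equals
\begin{equation}\label{eq:two}
-4\big(\delta^p+\eta^p-|\delta-\eta|^p\big)\le-4\min(\delta,\eta)\max(\delta,\eta)^{p-1}.
\end{equation}
In particular $\nu_p\ge1$.

\item Let $\xi_x$, $x\in X$, be distinct points of a Euclidean space, and let $S_q$ be the matrix with entries $\|\xi_x-\xi_{x'}\|^{2q}$. Let $U_j$ be the space of $u\in\R^X$ such that $\sum_xu_xf(\xi_x)=0$ for all polynomials $f$ of degree less than $j$. Thus $U_1=\R_0^X$.
\begin{enumerate}
\item If $q>0$ is not an integer, then $(-1)^{\lceil q\rceil}S_q$ is positive definite on $U_{\lceil q\rceil}$ (see \cite{Micchelli} and Chapter 8 of \cite{Wendland}).
\item If $q\ge1$ is an integer, then $(-1)^qS_q$ is positive semidefinite on $U_q$, with null space $U_{q+1}$. Indeed, for $u\in U_q$ the multinomial formula gives
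$$(-1)^qu^\top S_qu=\sum_{2a+b=q}\frac{2^b\,q!}{a!\,a!\,b!}\Big\|\sum_xu_x\|\xi_x\|^{2a}\xi_x^{\otimes b}\Big\|^2.$$
\end{enumerate}

\item A symmetric matrix with zero diagonal is non-positive on $\R_0^X$ if and only if it is a matrix of squared Euclidean distances \cite{Schoenberg}. When this holds for $D$, the space $X$ is of \textit{negative type}. If $X$ is not of negative type, then $D^{(q)}$ takes both signs on $\R_0^X$ for every $q\ge1$. It is negative on dipoles, and if it were non-positive for some $q>1$, then 3(a) with exponent $1/q$ would make $D$ non-positive too.
\end{enumerate}
\end{rema}

\begin{exam}[\textbf{Equilateral spaces}]\label{ex:simplex}
The first experiment of \cite{Kravtsova} takes $m=2$ and all non-zero distances equal to $1$. With such distances, for any $m,n,p$,
$$\Gamma_p=I\otimes J+J\otimes I-2\,I\otimes I .$$
This matrix equals $-2I$ on $\T$, and its other eigenvalues $m-2$, $n-2$, $m+n-2$ are non-negative. So $\nu_p=\bar\nu_p=(m-1)(n-1)$, which is the largest possible value of $\nu_p$.
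\end{exam}

For $p=1$, no choice of distances brings the count below linear.

\begin{theo}[\textbf{Linear growth for $p=1$}]\label{thm:one}
If $m\le n$, then
$$m-1\le N_1(m,n)\le\bar N_1(m,n)\le2n-1.$$
\end{theo}
\begin{proof}
For $p=1$ and $v\in\R_0^Y$, formula (\ref{eq:dipole}) reads
\begin{equation}\label{eq:min}
Q(u\otimes v)=4\,v^\top\min(H,\delta)\,v .
\end{equation}
Let $\delta$ be the least non-zero distance in the two spaces. If it occurs in $X$, let $u$ be a dipole of this length. Then $\min(H,\delta)=\delta(J-I)$, so $Q(u\otimes v)=-4\delta\|v\|^2$ and $\nu_1\ge n-1$. If it occurs in $Y$, the same argument gives $\nu_1\ge m-1$.

For the upper bound it suffices to treat $m=n$. Let $X=Y=\mathbb Z/n\mathbb Z$ with the cycle metric $|x-x'|_n$. Define an even function on $\mathbb Z/n\mathbb Z$ by $F(t)=t-t^2/n$ for $0\le t\le n$. Then
$$\big||a|_n-|b|_n\big|=F(a+b)+F(a-b)-\tfrac12F(2a)-\tfrac12F(2b).$$
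By symmetry it is enough to check this for $0\le b\le a\le n/2$, where both sides equal $a-b$. The second difference of $F$ is $2\cdot\mathbf 1_{\{0\}}-2/n$. Hence the circulant matrix $(F(t-t'))$ has eigenvalue $-1/(1-\cos(2\pi k/n))$ at each frequency $k\ne0$, and is non-positive on vectors of sum zero.

Put $a=x-x'$ and $b=y-y'$. Suppose that the push-forwards of $w$ under $(x,y)\mapsto x+y$ and $(x,y)\mapsto x-y$ both vanish. Then $w$ has sum zero, the first two terms contribute nothing to $Q(w)$, and the last two contribute non-negatively. Such $w$ form a subspace of codimension at most $2n-1$.
\end{proof}

To obtain few negative eigenvalues for $p>1$, we take one space to be a very small Hamming cube. The singularity of $t^p$ at $t=0$ then decides the sign of almost all eigenvalues.

\begin{lemm}[\textbf{Comparison with a small cube}]\label{lem:cube}
Fix $Y$, and let $k_q$ be the number of non-positive eigenvalues of $H^{(q)}$. Let $X=\{0,1\}^r$ with the Hamming metric. For all sufficiently small $\varepsilon>0$, if $\lceil p\rceil$ is even, then
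$$\bar\nu_p(\varepsilon X,Y)\le\sum_{0\le a<p}\binom ra k_{p-a},\qquad \nu_p(\varepsilon X,Y)\le\sum_{1\le a<p}\binom ra k_{p-a},$$
and if $1\le p\le2$, then $\bar\nu_p(\varepsilon X,Y)\le(r+1)|Y|$.
\end{lemm}
\begin{proof}
Let $\Delta$ be the forward difference operator. The matrix $(f(d(x,x')))$ acts on the character $(-1)^{\sum_{i\in S}x_i}$, where $|S|=a$, as multiplication by
\begin{equation}\label{eq:char}
\sum_{z\in\{0,1\}^{r-a}}(-1)^a(\Delta^af)(z_1+\dots+z_{r-a}).
\end{equation}
So $\Gamma_p$ splits into $\binom ra$ copies of a $Y\times Y$ block $B_a$, for $a=0,\dots,r$. The $(y,y')$ entry of $B_a$ is (\ref{eq:char}) for $f(j)=|\varepsilon j-h(y,y')|^p$. The space $\T$ lies in the sum of the blocks with $a\ge1$.

Assume that $\varepsilon r$ is below all non-zero distances of $Y$, and write $(p)_a=p(p-1)\cdots(p-a+1)$. For $a\ge1$, the mean value theorem gives $\Delta^af(j)=f^{(a)}(\tau)$ for some $\tau\in(j,j+a)$. Hence, as $\varepsilon\to0$, the off-diagonal entries of $B_a$ are
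$$2^{r-a}(p)_a\,\varepsilon^a\big(h(y,y')^{p-a}+o(1)\big).$$
The diagonal entries are $\lambda_a\varepsilon^p$, where $\lambda_a$ does not depend on $\varepsilon$ and has the sign of $(-1)^a(p)_a$.

If $a<p$, then $\varepsilon^{-a}B_a$ tends to a positive multiple of $H^{(p-a)}$, so its index is eventually at most $k_{p-a}$. If $a>p$ and $p$ is not an integer, then $\varepsilon^{-p}B_a\to\lambda_aI$. Here $(p)_a$ has $a-\lceil p\rceil$ negative factors, so $\lambda_a>0$ when $\lceil p\rceil$ is even. If $p$ is an even integer, then $f$ is a polynomial with leading term $\varepsilon^pj^p$, so $B_p$ is a positive multiple of $J$ and $B_a=0$ for $a>p$. This proves the first two bounds.

For $1<p\le2$ we have shown that only $B_0$ and $B_1$ can have negative eigenvalues. The same holds for $p=1$, where $f$ is affine. This gives the last bound.
\end{proof}

\begin{theo}[\textbf{Programs with few negative eigenvalues}]\label{thm:upper}
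If $1<p\le2$, then
$$N_p(m,n)\le C_p\log m\,\log n.$$
Moreover, $\bar N_p(m,n)\le C_p(\log mn)^{C_p}$ whenever $\lceil p\rceil$ is even.
\end{theo}
\begin{proof}
Fix $\gamma>0$. By Hoeffding's inequality and a union bound over pairs of random points, for some $s=O_\gamma(\log n)$ there is an $n$-point set $Y\subset\{0,1\}^s$ whose non-zero Hamming distances are within a factor $2^{1/\gamma}$ of each other. Put $h(y,y')=\|y-y'\|^{2\gamma}$. The non-zero values of $h$ are within a factor $2$ of each other, so $h$ is a metric. We have $H^{(q)}=S_{\gamma q}$. If $\gamma q$ is not an integer and $\lceil\gamma q\rceil$ is even, then Remark \ref{rem:facts}.3(a) gives
\begin{equation}\label{eq:kq}
k_q\le\operatorname{codim}U_{\lceil\gamma q\rceil}\le(s+1)^{\lceil\gamma q\rceil-1}.
\end{equation}
We apply Lemma \ref{lem:cube} with $r=\lceil\log_2m\rceil$ and keep $m$ points of the cube.

For $1<p\le2$, choose $\gamma$ with $\gamma(p-1)=3/2$. Then $\nu_p\le rk_{p-1}\le r(s+1)$.

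For the second claim we need (\ref{eq:kq}) for all the exponents $q=p-a$ with $0\le a<p$. Let $q_0>0$ be the least of them. By Dirichlet's approximation theorem there is an integer $l\ge1$ such that $2lp$ is at distance less than $q_0/(2p)$ from an even integer. The same is then true of every $2lq$. With $\gamma=2l-1/(2p)$, every $\gamma q$ lies in an interval $(2j-1,2j)$ with $j$ an integer, as required.
\end{proof}

The lower bound rests on the next lemma. Its proof adapts the volume argument used for Gelfand widths in compressed sensing \cite{Foucart}. The case of one block is an analogue, for the index, of the logarithmic rank bound for perturbed identity matrices \cite{Alon}.

\begin{lemm}[\textbf{Weakly interacting blocks}]\label{lem:pack}
Let $Z_\alpha$ be finitely many finite sets, each with at least two elements, and let $0<c_0\le1$. Let $P$ be a symmetric bilinear form on $E=\bigoplus_\alpha\R_0^{Z_\alpha}$ such that
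\begin{itemize}
\item[(i)] $P(v,v)\le-c_0$ for every dipole $v$ in every $\R_0^{Z_\alpha}$;
\item[(ii)] $|P(v,\tilde v)|\le M_{\alpha\beta}\|v\|_1\|\tilde v\|_1$ for $v\in\R_0^{Z_\alpha}$ and $\tilde v\in\R_0^{Z_\beta}$, where $M$ is symmetric, $M_{\alpha\alpha}\le1$ and $\sum_{\beta\ne\alpha}M_{\alpha\beta}\le c_0/8$.
\end{itemize}
Then the index $k$ of $P$ satisfies $3k\log(3000/c_0)\ge\sum_\alpha\log|Z_\alpha|$.
\end{lemm}
\begin{proof}
Equip $E$ with the norm $\|w\|^2=\sum_\alpha\|w_\alpha\|_1^2$. The row sums of $M$ are at most $2$, so $|P(w,\tilde w)|\le2\|w\|\|\tilde w\|$. Put $s_\alpha=\log|Z_\alpha|$ and $s=\sum_\alpha s_\alpha$. For words $z,z'\in\prod_\alpha Z_\alpha$, define
$$w(z,z')=\big(\sqrt{s_\alpha}\,(e_{z_\alpha}-e_{z'_\alpha})\big)_\alpha,\qquad\rho(z,z')=\sum_{\alpha:\,z_\alpha\ne z'_\alpha}s_\alpha .$$
Then $w=w(z,z')$ satisfies $\|w\|^2=4\rho\le4s$, and
\begin{equation}\label{eq:far}
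P(w,w)\le-c_0\rho+\tfrac{c_0}8\|w\|^2=-\tfrac{c_0}2\rho .
\end{equation}
Since $1+(b-1)/b^2\le5/4\le b^{1/3}$ for $b\ge2$, we have
$$\sum_{z'}e^{-2\rho(z,z')}=\prod_\alpha\Big(1+\frac{|Z_\alpha|-1}{|Z_\alpha|^2}\Big)\le e^{s/3}.$$
So for each $z$, at most $e^{2s/3}$ of the $e^s$ words $z'$ satisfy $\rho(z,z')\le s/6$.

Let $\varepsilon=c_0/1000$, and suppose that the conclusion fails, so that $(3/\varepsilon)^k<e^{s/3}$. Choose a subspace $E_+$ of codimension $k$ on which $P$ is non-negative, and fix a word $z^0$. The images of the vectors $w(z,z^0)$ in the $k$-dimensional normed space $E/E_+$ lie in a ball of radius $2\sqrt s$. By comparison of volumes, this ball is covered by at most $(3/\varepsilon)^k$ balls of radius $2\varepsilon\sqrt s$. One of them receives more than $e^{2s/3}$ words, and therefore two words with $\rho(z,z')>s/6$.

For $w=w(z,z')=w(z,z^0)-w(z',z^0)$ there is then a vector $g$ with $\|g\|\le4\varepsilon\sqrt s$ and $w-g\in E_+$. By (\ref{eq:far}),
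$$0\le P(w-g,w-g)\le-\frac{c_0s}{12}+32\varepsilon s+32\varepsilon^2s<0,$$
a contradiction.
\end{proof}

\begin{theo}[\textbf{Lower bound for arbitrary metric spaces}]\label{thm:lower}
If $1<p<3$, then all $X$ and $Y$ satisfy
$$\nu_p(X,Y)\ge c_p\,\frac{\log m\,\log n}{\log\log2m}.$$
Furthermore, for an absolute constant $c>0$, the matrix $H$ has index at least $c\log n$ on $\R_0^Y$, and $\nu_2(X,Y)\ge c^2\log m\,\log n$.
\end{theo}
\begin{proof}
We select dipoles in $X$ and nets in $Y$, and use each pair (dipole, net) as a block in Lemma \ref{lem:pack}. The integers $1/\theta\ge2$ and $L\ge1$ will be fixed in Step 4.

\textit{Step 1: dipoles in $X$.} We use the selection from the usual proof of Ramsey's theorem. Start with $X_1=X$. Given $X_i$ with at least two points, let $\delta_i$ be its diameter, and let $u_i=e_{x_i}-e_{x_i'}$ be a dipole in $X_i$ of length $\delta_i$. Partition $[0,\delta_i]$ into $1/\theta$ intervals of equal length. Classify the points $x\in X_i$ by the intervals containing $d(x_i,x)$ and $d(x_i',x)$, and let $X_{i+1}$ be a largest class. As $|X_{i+1}|\ge\theta^2|X_i|$, we obtain dipoles $u_1,\dots,u_r$, where
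$$r=\Big\lceil\frac{\log m}{2\log(1/\theta)}\Big\rceil\le\log_2m .$$
For $i\le j$ and $x\in\{x_i,x_i'\}$, the numbers $d(x,x_j)$ and $d(x,x_j')$ lie in $[0,\delta_i]$ and differ by at most $\delta_j$. If $i<j$, they also differ by at most $\theta\delta_i$.

\textit{Step 2: nets in $Y$.} Start with $Y_1=Y$. Given $Y_a$ with diameter $\eta_a>0$, let $Z_a\subset Y_a$ be a maximal set with pairwise distances greater than $\eta_a/4$. The closed balls of $Y_a$ with radius $\eta_a/4$ and centers in $Z_a$ cover $Y_a$. Let $Y_{a+1}$ be one with the most points. Then
$$|Z_a|\ge2,\qquad\eta_{a+1}\le\eta_a/2,\qquad|Y_{a+1}|\ge|Y_a|/|Z_a|.$$
The process ends at a single point, so $\prod_a|Z_a|\ge n$. Keep the indices in the residue class modulo $L$ with the largest product, and renumber them. Now
$$\sum_a\log|Z_a|\ge\frac{\log n}L,\qquad\eta_{a+1}\le2^{-L}\eta_a .$$
For $a\le b$, $y\in Z_a$ and $z,z'\in Z_b$, the numbers $h(y,z)$ and $h(y,z')$ lie in $[0,\eta_a]$ and differ by at most $\eta_b$.

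\textit{Step 3: interaction of two blocks.} Let $K(s,t)=st\max(s,t)^{p-2}$, and put $K_\alpha=K(\delta_i,\eta_a)$ for $\alpha=(i,a)$. Fix $\alpha=(i,a)$ and $\beta=(j,b)$, possibly equal, and dipoles $v$ in $Z_a$ and $\tilde v$ in $Z_b$. Write $\delta\ge\delta'$ for the numbers $\delta_i,\delta_j$ in decreasing order, and $\eta\ge\eta'$ for $\eta_a,\eta_b$. Put $\lambda=\delta'$ if $i=j$, and $\lambda=\min(\delta',\theta\delta)$ otherwise. Then
$$\omega:=\frac{\lambda^2\eta'}{\delta\delta'\eta}\le\theta^{\mathbf 1[i\ne j]}\,2^{-L|a-b|}.$$

The number $Q(u_i\otimes v,u_j\otimes\tilde v)$ is a sum of sixteen terms. Fix an endpoint of the earlier dipole in $X$ and an endpoint of the earlier dipole in $Y$, breaking ties arbitrarily. The four corresponding terms form a mixed second difference of $|s-t|^p$, whose absolute value is
$$\Phi=p(p-1)\int_{I_1}\int_{I_2}|s-t|^{p-2}\,dt\,ds .$$
By Steps 1 and 2, the interval $I_1\subset[0,\delta]$ has length at most $\lambda$, and $I_2\subset[0,\eta]$ has length at most $\eta'$.

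Suppose that $1<p\le2$. The integral of $|t|^{p-2}$ over an interval of length $l$ is at most $2l^{p-1}/(p-1)$, so $\Phi\le2pK(\lambda,\eta')$. Multiplying either argument of $K$ by $\tau\le1$ multiplies $K$ by at most $\tau^{p-1}$. Therefore $K(\lambda,\eta')^2\le\omega^{p-1}K_\alpha K_\beta$.

Suppose that $2<p<3$, and let $R=\max(\delta,\eta)$. Then $\Phi\le6\lambda\eta'R^{p-2}$. One of $\max(\delta_i,\eta_a)$ and $\max(\delta_j,\eta_b)$ equals $R$. The other is at least $\frac{\delta'\eta'}{\delta\eta}R\ge\omega R$, because $\lambda\le\delta'$. Hence $K_\alpha K_\beta\ge\delta\delta'\eta\eta'R^{2(p-2)}\omega^{p-2}$, that is, $(\lambda\eta'R^{p-2})^2\le\omega^{3-p}K_\alpha K_\beta$.

Put $\sigma=\frac12\min(p-1,3-p)>0$. In both cases $\Phi\le6\,\omega^\sigma\sqrt{K_\alpha K_\beta}$. Any vector $v$ of sum zero is a non-negative combination of dipoles in its support, with total weight $\|v\|_1/2$. Adding the four second differences, we conclude that for all $v\in\R_0^{Z_a}$ and $\tilde v\in\R_0^{Z_b}$,
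\begin{equation}\label{eq:cross}
\frac{|Q(u_i\otimes v,u_j\otimes\tilde v)|}{6\sqrt{K_\alpha K_\beta}}\le\theta^{\sigma\mathbf 1[i\ne j]}\,2^{-\sigma L|a-b|}\,\|v\|_1\|\tilde v\|_1 .
\end{equation}

\textit{Step 4: conclusion.} Let $Z_{(i,a)}$ be a copy of $Z_a$, and let $P$ be the pull-back of $Q$ under the linear map
$$\bigoplus_\alpha\R_0^{Z_\alpha}\to\T,\qquad(v_\alpha)\mapsto\sum_{\alpha=(i,a)}\frac{u_i\otimes v_\alpha}{\sqrt{6K_\alpha}} .$$
The index of $P$ is at most $\nu_p(X,Y)$, whether or not the map is injective. For a dipole $v$ in $Z_a$, inequality (\ref{eq:two}) gives $Q(u_i\otimes v)\le-4K(\delta_i,\eta_a/4)\le-K_\alpha/4$. So condition (i) of Lemma \ref{lem:pack} holds with $c_0=1/24$.

Choose $L=L(p)$ with $2^{-\sigma L}\le c_0/64$, and $1/\theta=\lceil(32c_0^{-1}\log_2m)^{1/\sigma}\rceil$. By (\ref{eq:cross}), condition (ii) holds, since the off-diagonal row sums are at most $4\cdot2^{-\sigma L}+2r\theta^\sigma\le c_0/8$. The lemma yields $\nu_p\ge c_p\,r\log n$. As $\log(1/\theta)\le C_p\log\log2m$, the first claim follows.

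For $p=2$ we have $Q=-2\,D\otimes H$ on $\T$, as in \cite{Maron, Vayer}. When $m=2$, its index is that of $H$ on $\R_0^Y$, which is therefore at least $c\log n$. The same bound applies to $D$. For general $m$, the form $Q$ is negative definite on the tensor product of negative definite subspaces of $D$ and $H$.
\end{proof}

The restriction $p<3$ came from the exponent $3-p$ in Step 3. The next theorem shows that it cannot be relaxed.

\begin{theo}[\textbf{Threshold at $p=3$ when one size is fixed}]\label{thm:three}
Fix $m\ge2$. If $1\le p<3$, then both $N_p(m,n)$ and $\bar N_p(m,n)$ are $\Theta(\log n)$ as $n\to\infty$. If $p\ge3$, then $N_p(m,n)\le m-1$ and $\bar N_p(m,n)\le2m$ for all $n$.
\end{theo}
\begin{proof}
The lower bound for $1<p<3$ is in Theorem \ref{thm:lower}. For $p=1$, use (\ref{eq:min}) and apply that theorem to the distance matrix $\min(H,\delta)$. For $1\le p\le2$, Lemma \ref{lem:cube} with the two spaces exchanged gives $\bar N_p(m,n)\le m(\lceil\log_2n\rceil+1)$.

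Let $p>2$, and let all non-zero distances in $X$ equal $\varepsilon$. Splitting $\R^X$ into the constants and $\R_0^X$ splits $\Gamma_p$ into one copy of $B_0$ and $m-1$ copies of $B_1$, where
$$B_0=H^{(p)}+(m-1)|H-\varepsilon|^{(p)},\qquad B_1=H^{(p)}-|H-\varepsilon|^{(p)}.$$
As $\varepsilon\to0$, we have $B_0\to mH^{(p)}$ and $B_1/\varepsilon\to pH^{(p-1)}$. We take $Y\subset\R^s$ and $h(y,y')=\|y-y'\|^{2\gamma}$, as follows.
\begin{itemize}
\item For $2<p<3$, let $Y$ consist of $n$ points of $\{0,1\}^s$ with $s=\lceil\log_2n\rceil$, and let $1/(p-1)<\gamma<2/p$.
\item For $p>3$, let $s=1$, $Y=\{1,\dots,n\}$ and $1/(p-1)<\gamma<\min(2/p,1/2)$.
\item For $p=3$, let $s=1$, $Y=\{1,\dots,n\}$ and $\gamma=1/2$.
\end{itemize}
In each case $h$ is a metric raised to a power at most $1$, so it is a metric. Since $1<\gamma p<2$, Remark \ref{rem:facts}.3(a) shows that $B_0$ is positive definite on $U_2\subset\R^Y$ for small $\varepsilon$. For $p\ne3$ the same holds for $B_1$, because $1<\gamma(p-1)<2$. For $p=3$,
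$$B_1=3\varepsilon H^{(2)}-3\varepsilon^2H+\varepsilon^3J-2\varepsilon^3I .$$
On $U_2$ the forms $H^{(2)}$ and $J$ vanish and $-H$ is positive definite, so $B_1$ is again positive definite there for small $\varepsilon$.

The codimension of $U_2$ is at most $s+1$ in $\R^Y$ and at most $s$ in $\R_0^Y$. Hence $\bar\nu_p\le m(s+1)$ and $\nu_p\le(m-1)s$.
\end{proof}

The examples of Theorem \ref{thm:upper} depend on the relative scale of the spaces and on the parity of $\lceil p\rceil$. The next theorem explains both features.

\begin{theo}[\textbf{Linear growth after a change of units}]\label{thm:units}
Let $\ell=\lceil p\rceil$.
\begin{itemize}
\item[(a)] If $p$ is an even integer, there are spaces of any sizes $m,n$ such that $\bar\nu_p(tX,Y)\le C_p(\log mn)^p$ for all $t>0$.
\item[(b)] If $p$ is not an even integer, then for all $X$ and $Y$ the inequality
$$\nu_p(tX,Y)\ge\frac{\min(m,n)-1}{\ell}$$
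holds for all sufficiently small $t$ or for all sufficiently large $t$. If $\ell$ is odd, it holds in both ranges.
\end{itemize}
\end{theo}
\begin{proof}
For (a), take subsets of Hamming cubes of dimensions $r=\lceil\log_2m\rceil$ and $s=\lceil\log_2n\rceil$. The matrix $tD\otimes J-J\otimes H$ has rank at most $r+s+2$. Its entrywise $p$th power is $\Gamma_p$, which therefore has rank at most $(r+s+2)^p$.

For (b), expand the entries with $y\ne y'$ in powers of $t$. Since $J$ vanishes on vectors of sum zero, we get on $\T$, as $t\to0$,
\begin{equation}\label{eq:expand}
Q=\sum_{j=1}^{\ell-1}\binom pj(-t)^j\,D^{(j)}\otimes H^{(p-j)}+\kappa\,t^p\,D^{(p)}\otimes I+o(t^p).
\end{equation}
Here the binomial coefficients are positive, $\kappa=1$ for non-integer $p$, and $\kappa=2$ for odd $p$. We call the term of order $t^p$ the $\ell$th term. If the first $j-1$ terms vanish on a subspace, then the index of the $j$th term on that subspace is a lower bound for $\nu_p(tX,Y)$ for small $t$.

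\textit{Case 1: $X$ is not of negative type.} Put $V_1=\R_0^Y$. For $j<\ell$, let $V_{j+1}$ be the null space of the form $H^{(p-j)}$ restricted to $V_j$, and put $V_{\ell+1}=0$. On $\R_0^X\otimes V_j$ the first $j-1$ terms vanish. The $j$th term is the tensor product of a form that takes both signs (Remark \ref{rem:facts}.4) and a form of rank $\dim V_j-\dim V_{j+1}$, so its index is at least this rank. The $\ell$ ranks add up to $n-1$. Hence $\nu_p\ge(n-1)/\ell$ for small $t$.

\textit{Case 2: $X$ is of negative type.} Now $D^{(q)}=S_q$ for a configuration as in Remark \ref{rem:facts}.3. By part (b) of that item, the first $j-1$ terms of (\ref{eq:expand}) vanish on $U_j\otimes\R_0^Y$. For $j<\ell$, the form $H^{(p-j)}$ is negative on dipoles, so the $j$th term has index at least $\dim U_j-\dim U_{j+1}$ there. If $U_\ell=0$, these numbers add up to $m-1$, and $\nu_p\ge(m-1)/\ell$ for small $t$.

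Suppose that $U_\ell\ne0$. Then $U_j\ne U_{j+1}$ for $1\le j\le\ell$. Otherwise the restrictions to $X$ of the polynomials of degree less than $j$ would be closed under multiplication by coordinates. They would then include all functions on $X$, forcing $U_j=0$.

If $\ell$ is odd, take $u\in U_\ell\setminus U_{\ell+1}$. Remark \ref{rem:facts}.3 gives $u^\top D^{(p)}u<0$. The $\ell$th term is thus negative definite on $u\otimes\R_0^Y$, and $\nu_p\ge n-1$. This proves the inequality for odd $\ell$ and small $t$ in all cases. Large $t$ follows from $\nu_p(tX,Y)=\nu_p(t^{-1}Y,X)$.

Let $\ell$ be even. If $Y$ is not of negative type, Case 1 with the spaces exchanged gives the inequality for large $t$. Otherwise $H^{(p-\ell+1)}$ is negative definite on $\R_0^Y$, because $0<p-\ell+1<1$. For $u\in U_{\ell-1}\setminus U_\ell$, the $(\ell-1)$th term is then negative definite on $u\otimes\R_0^Y$, and $\nu_p\ge n-1$ for small $t$.
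\end{proof}

\begin{rema}[\textbf{What is left open}]\label{rem:open}
For $1<p<2$ our bounds on $N_p(n,n)$ differ by a factor of order $\log\log n$. For $p>2$ we do not determine the order of $N_p(n,n)$. The proof of Theorem \ref{thm:upper} and Theorem \ref{thm:units} show that, in the limit where one of two $n$-point spaces is scaled down, a polylogarithmic count is possible if and only if $\lceil p\rceil$ is even. We do not know whether the same rule holds at all relative scales. The undecided exponents are those with $\lceil p\rceil=3,5,\dots$.
\end{rema}

We finish by explaining the second experiment of \cite{Kravtsova}.

\begin{exam}[\textbf{Curves with the arc length distance}]\label{ex:curves}
That experiment takes $p=1$ and samples $m=50$ and $n\le50$ points from two trajectories. In this range Theorem \ref{thm:one} guarantees $n-1$ negative eigenvalues for any data. For trajectories one can say more, since arc length identifies $X$ and $Y$ with subsets of $\R$. Apply the elementary identity
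$$\big||a|-|b|\big|=|a+b|+|a-b|-|a|-|b|$$
to $a=x-x'$ and $b=y-y'$. The last two terms vanish on $\T$, and the first two are non-positive there by Remark \ref{rem:facts}.3(a). If the $mn$ sums $x+y$ are distinct, as they are for generic samples, the first term is negative definite. Then
$$(m-1)(n-1)=\nu_1(X,Y)\le\bar\nu_1(X,Y)\le mn,$$
which is linear growth in $n$, as observed.
\end{exam}

\end{document}
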